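# Containing Byzantine Nodes in Bounded-Degree Service Systems with Affinity: Optimal Radius and Protection Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the damage done by Byzantine nodes must spread in a decentralized service system. Jobs wait at routers and are completed by adjacent servers, whose speed depends on a local affinity state. Byzantine nodes may lie, flood, withhold service and corrupt the affinity state of adjacent servers. We assume bounded degree, Bernoulli arrivals with rates bounded below, and a known relative capacity slack $\varepsilon$ for the cooperative traffic. Each server runs a no-regret learner and may process placeholder jobs.

We give a local algorithm under which $H\ge1$ Byzantine nodes can destabilize only queues within distance $O(\varepsilon^{-1}\log(H+1))$, whatever the size of the network. All other queues have exponential tails, uniformly in time. The algorithm needs no knowledge of $H$, no safe policy and no graph robustness. For small $\varepsilon$, no protocol, even a centralized one, improves this worst-case radius by more than a constant factor. Under MaxWeight, by contrast, one Byzantine node can destabilize every queue. Finally, a class of bounded-degree networks can contain any number of Byzantine nodes within a fixed radius, for every slack and every lower bound on the rates, if and only if it is uniformly locally amenable.

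## 1. Introduction

### 1.1. Motivation

Job–server affinity gives a local attack a way to travel. When an attacker occupies a server, the displaced jobs move to servers that suit them less. There they take longer and displace still more jobs.

Jiang, Pan, Li and Jin (2026) introduced a model of service systems with affinity and Byzantine nodes, and their experiments show attacks degrading affinity until queues diverge. Their defense combines resilient consensus on a $(2H+1)$-robust graph with a known safe policy. Its stability proof has all agents follow the safe policy whenever a shared coin calls for it.

A compromised node need not comply. If it floods its servers or stops working, stabilizing every queue may be impossible. We therefore ask three questions:

1. Can instability be confined to a neighborhood of the attackers without identifying them?
2. How large must that neighborhood be?
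3. On which topologies is its radius independent of the number of attackers?

### 1.2. Related work

Resilient multi-agent reinforcement learning commonly protects learned parameters by filtering messages on a well-connected graph (LeBlanc et al., 2013; Jiang et al., 2026; Lee & Panagou, 2026). Sun and Wang (2026) study learning when a hidden coalition also overwrites actions. These works concern convergence or regret for the whole team.

MaxWeight is throughput-optimal when every node cooperates (Tassiulas & Ephremides, 1992). Later work treats unknown service rates (Yang et al., 2023), controlled Markov service states (Bhambay et al., 2025), and uncontrollable or malicious nodes (Liang & Modiano, 2019; Liu & Modiano, 2021). Its aim is to stabilize the whole network when that is possible. Overload and heavy tails are known to propagate under MaxWeight (Shah & Wischik, 2011; Markakis et al., 2014).

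The notion of a containment radius is due to Nesterenko and Arora (2002). An algorithm that looks only $R$ hops away contains faults within $R$ hops. However, max–min allocation has no constant-radius approximation scheme on general bounded-degree graphs (Floréen et al., 2011). Our algorithm lets information travel arbitrarily far and bounds its influence instead. We know of no earlier containment bound near capacity that is independent of the network size on arbitrary bounded-degree topologies.

Several ingredients are borrowed. Exponential weights with inflated demands and an overflow rule appear in Awerbuch and Leighton (1994). Exponential localization goes back to Combes and Thomas (1973), and our tail estimate follows the method of Hajek (1982). High-girth graphs are a standard source of locality lower bounds. Lemma B.4 is essentially due to Romero et al. (2021) and Elek (2021); we include a proof.

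### 1.3. Our contributions

All positive results concern the single-hop model of Section 2, under Assumptions 3.1 and 3.2.

We determine the optimal containment radius. For a fixed degree bound $\Delta\ge3$, a fixed lower bound $\lambda_*\le1/3$ on the arrival rates, $H\ge1$ and $\varepsilon\le1/12$, it is

$$\Theta\big(\varepsilon^{-1}\log(H+1)\big).$$

The upper bound holds against adaptive attacks while the servers learn their affinity dynamics (Theorem 3.3). The lower bound holds even for centralized protocols that know every rate (Theorem 3.5). A simpler setting of the algorithm keeps the time-average expected number of congested cooperative queues at $O(H/\varepsilon)$ (Theorem 3.4).

We then characterize the topologies on which the radius can be independent of $H$ (Theorem 3.7). Bounded-degree planar networks qualify, and expanders do not.

The mechanism is as follows. Each router announces a weight that grows when it is underserved. Because of the slack, a router can remain underserved only if the total weight around it grows by a factor $1+\Omega(\varepsilon)$ with each hop, until an attacker is reached. We cap the weight that any small neighborhood can hold. Then $H$ attackers can support only $O(\varepsilon^{-1}\log(H+1))$ hops of growth.

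## 2. Model and Algorithm

### 2.1. Service system with affinity

The network is a finite bipartite graph of routers and servers. Routers have distinct labels in $\{1,\dots,n\}$. Every node has between $1$ and $\Delta$ neighbors, where $\Delta\ge2$. Write $\mathrm{Out}(i)$ for the servers of router $i$, and $\mathrm{In}(j)$ for the routers of server $j$. Two routers are *adjacent* if they share a server. Let $d$ be the distance in this router graph.

In slot $\tau$, router $i$ receives $a_i(\tau)\sim\mathrm{Bernoulli}(\lambda_i)$ jobs, independently of the past. Server $j$ observes its affinity state, such as its cache contents or position, and chooses an action. This state and action determine the joint law of its next state and its completions $s_{ij}(\tau)\in\{0,1\}$. It completes at most one job per slot. The backlogs satisfy

$$x_i(\tau+1)=\Big(x_i(\tau)+a_i(\tau)-\sum_{j\in\mathrm{Out}(i)}s_{ij}(\tau)\Big)^+,\qquad x_i(0)=0.\tag{1}$$

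A server that selects an empty queue processes a placeholder job, which counts in $s_{ij}$.

Let $\Lambda_j\subset\mathbb R_{\ge0}^{\mathrm{In}(j)}$ be the compact set of long-run mean completion rates that server $j$ can achieve. Affinities are *static* if a server simply selects a router $i$ and succeeds with a fixed probability $\mu_{ij}$.

Router $i$ is *stable* if $\sup_\tau\mathbb E x_i(\tau)<\infty$. It is *unstable* if $\limsup_\tau\mathbb Ex_i(\tau)/\tau>0$.

### 2.2. Cooperative and Byzantine agents

A fixed, unknown set of at most $H$ routers and servers is Byzantine. The other nodes are cooperative. Byzantine nodes collude, observe the entire past and send arbitrary messages to their neighbors. A Byzantine server chooses its completions $s_{ij}\in\{0,1\}$ arbitrarily. A Byzantine router generates arbitrary traffic and may corrupt the affinity states of its servers.

A server is *clean* if it and all its routers are cooperative. A cooperative router is *exposed* if one of its servers is not clean. Let $\mathcal X$ be the set of exposed routers, so that

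$$|\mathcal X|\le H\Delta^2.$$

We measure distance from the attack by $d(i,\mathcal X)$. A protocol has *containment radius* $R$ if every cooperative router with $d(i,\mathcal X)\ge R$ is stable under every attack.

### 2.3. Secure learning algorithm

The inputs are $n$, $\Delta$, numbers $\varepsilon,\lambda_*\in(0,1]$, a frame length $T$, and an integer $\rho$ with $1\le\rho\le1/\varepsilon$. Set

$$\beta=\frac{\varepsilon\lambda_*}{8},\quad p=\Big\lceil\log_2\frac{16}{\beta}\Big\rceil,\quad \eta=\frac{\beta}{p\Delta^2},\quad W=\frac{16n\Delta}{\beta},\quad r=2\rho-2.$$

Frames of $T$ slots are indexed by $t=0,1,\dots$. Messages are exchanged between frames and take no slots. Router $i$ keeps a weight $w_i(t)$, with $w_i(0)=1$.

First, each router **measures the weight near it**. It starts with a table of length $n$ that has $w_i(t)$ in position $i$ and zeros elsewhere. In one round, routers send their tables to their servers, and servers return the entrywise maximum. Each router then takes the entrywise maximum of these replies and its own table. After $r$ rounds, let $m_i(t)$ be the sum of the entries, and set

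$$h_i(t)=\mathbf 1\{m_i(t)>W\}.$$

Second, each server **learns to maximize weighted service**. It receives the weights of its routers and runs a single-agent learner for $T$ slots, with reward $\sum_iw_i(t)s_{ij}$.

Third, each router **updates its weight**. Let $A_i(t)$ and $S_{ij}(t)$ be the arrivals and completions in the frame, and let $S_i=\sum_jS_{ij}$. Then

$$y_i=(1-h_i)\Big(\frac{A_i}{T}+\beta\Big)-\frac{S_i}{T},\qquad w_i(t+1)=\max\{1,\;w_i(t)(1+\eta y_i(t))\}.\tag{2}$$

When $h_i=1$, new jobs still join the queue but do not raise the weight. The weight never depends on the backlog, so an overloaded router cannot pass unbounded pressure to its neighbors.

For $\rho=1$ there are no tables, and each router sends one number per link per frame.

## 3. Stability Analysis

### 3.1. Assumptions

**Assumption 3.1.** Every cooperative router has $\lambda_i\ge\lambda_*$. There are vectors $s_j^*\in\Lambda_j$, one for each clean server, such that

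$$\sum_{j\in\mathrm{Out}(i)}s^*_{ij}\ge(1+\varepsilon)\lambda_i$$

for every cooperative router $i\notin\mathcal X$.

With $\varepsilon=0$, this inequality is the usual necessary condition for stabilizing these routers. The algorithm knows neither $\lambda$ nor $s^*$.

**Assumption 3.2.** For every weight vector $w\ge0$ and every history before a frame, the learner of each clean server $j$ satisfies

$$\frac1T\,\mathbb E\Big[\sum_{i\in\mathrm{In}(j)}w_iS_{ij}\;\Big|\;\text{history}\Big]\ge\max_{s\in\Lambda_j}w\cdot s-\frac{\beta}{\Delta}\max_{i\in\mathrm{In}(j)}w_i .$$

This is a single-agent condition and involves no queues. With known static affinities it holds for $T=1$, by selecting a maximizer of $w_i\mu_{ij}$.

It also holds for an unknown communicating affinity process with $F$ states, $A$ actions and diameter $D$. For rewards in $[0,1]$ and any initial state, UCRL2 has regret at most $34DF\sqrt{AT\log(T/\delta)}$ with probability at least $1-\delta$ (Jaksch et al., 2010, Theorem 2). Its proof estimates rewards and transitions separately, so the two may be correlated. Dividing the weights by their maximum and taking $\delta=1/T$ shows that $T=\tilde O(D^2F^2A\Delta^2/\beta^2)$ suffices.

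### 3.2. Main results

Define

$$\theta=1-\frac\varepsilon4,\qquad L=2+\frac{\ln(2W)}{\eta},\qquad \Xi_i=\sum_{e\in\mathcal X}\theta^{\,d(i,e)},$$

with $\theta^\infty=0$. The quantity $\Xi_i$ counts the exposed routers, discounted by their distance from $i$.

**Theorem 3.3 (Containment).** *Suppose that Assumptions 3.1 and 3.2 hold. Let $i$ be a cooperative router with $\Xi_i\le\beta\rho/100$. Under every attack, for all $\tau\ge0$ and $u\ge0$,*

$$\Pr\{x_i(\tau)>T(L+u)\}\le\frac{128\Delta^2}{\beta^3}\exp\Big(-\frac{\beta^2u}{8\Delta^2}\Big).\tag{3}$$

*In particular, for $\rho=\lfloor1/\varepsilon\rfloor$ and every $H\ge1$, the algorithm has containment radius*

$$\frac4\varepsilon\ln\frac{1600\,H\Delta^2}{\lambda_*}.\tag{4}$$

The radius does not depend on $n$ or on the affinities. The backlog bound depends on $n$ only logarithmically. Choosing $\rho=1$ adds at most $4\varepsilon^{-1}\ln(1/\varepsilon)$ to (4).

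A ball of radius (4) can hold many routers. The next result bounds how many are actually congested.

**Theorem 3.4 (Number of congested queues).** *Suppose that Assumptions 3.1 and 3.2 hold, $\rho=1$ and $H\ge1$. Under every attack and for every integer $M\ge1$,*

$$\frac1{MT}\sum_{\tau<MT}\mathbb E\,\#\{i\text{ cooperative}:x_i(\tau)>TL\}\le\frac{88H\Delta^2}{\varepsilon\lambda_*^2}.$$

In the lower bounds, a protocol may be centralized and randomized. It may observe every event and know the graph and all rates. It is not told which nodes are Byzantine.

**Theorem 3.5 (Optimality).** *Let $H\ge1$ and $0<\varepsilon\le1/12$. There is a network with $\Delta=3$, $\lambda_*=1/3$ and static affinities that has the following property. For every protocol, there are at most $H$ Byzantine routers and an attack such that all cooperative routers can be served with slack $\varepsilon$, yet some cooperative router $i$ with*

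$$d(i,\mathcal X)\ge\frac{\log_2(H+1)}{32\,\varepsilon}$$

*is unstable.*

Our last result determines when the dependence on $H$ can be removed. The condition is a form of the uniform local amenability of Brodzki et al. (2013).

**Definition 3.6.** A class $\mathcal C$ of networks is *uniformly locally amenable* if for every $\delta>0$ there is a $K$ with the following property. In each network of $\mathcal C$, every nonempty set $Q$ of routers contains a nonempty set $B$ with $|B|\le K$ that is adjacent to at most $\delta|B|$ routers of $Q\setminus B$.

**Theorem 3.7 (Any number of attackers).** *Let $\mathcal C$ be a class of networks of degree at most $\Delta$.*

*(a) Suppose that $\mathcal C$ is uniformly locally amenable. For all $\varepsilon$ and $\lambda_*$ there is an $R$ such that each network in $\mathcal C$ has a protocol with containment radius $R$ under Assumptions 3.1 and 3.2, against any number of Byzantine nodes. The protocol depends on the graph and uses public random draws.*

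*(b) Otherwise, there are $\varepsilon,\lambda_*>0$ such that, for every $R$, some network in $\mathcal C$ with static affinities has no such protocol, even a centralized one.*

The proofs are in Appendices B and C.

## 4. Case Studies

The following examples are analytical.

### 4.1. Semantic routing: a cascade under MaxWeight

Take routers $0,1,\dots,N$ and servers $1,\dots,N$. Server $i$ serves router $i$ with probability $1$, as on a cache hit, and router $i-1$ with probability $1/2$. Routers $1,\dots,N$ are cooperative and have rate $3/4$. Assigning each to its matching server gives slack $\varepsilon=1/3$. Router $0$ is Byzantine. Under MaxWeight, server $j$ selects a maximizer of $\mu_{ij}x_i$.

**Proposition 4.1.** *For every $N$, router $0$ can make all $N$ cooperative routers unstable under MaxWeight. It needs only to generate Bernoulli traffic, and it may report its backlog truthfully.*

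In this network $\mathcal X=\{1\}$. With $\rho=3$ and $\lambda_*=3/4$, Theorem 3.3 protects every router $i\ge85$ against every attack, for all $N$. We have not optimized the constants.

### 4.2. Edge computing

Let the affinity state of a polling server be its current source together with its remaining switch-over time. If this process is finite and communicating, Assumption 3.2 holds without knowledge of its transition probabilities. Suppose that the degrees are bounded, Assumption 3.1 holds, and the number of Byzantine nodes is a fraction $\alpha$ of the number of routers. For fixed $\lambda_*$, Theorem 3.4 bounds the time-average fraction of congested routers by $O(\alpha/\varepsilon)$, wherever the attackers are placed.

### 4.3. Smart manufacturing

Suppose that robots serve only nearby stations, so that each router has at most $C(s+1)^b$ routers at distance $s$. Then

$$\Xi_i\le\sum_{s\ge d(i,\mathcal X)}C(s+1)^be^{-\varepsilon s/4}.$$

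For fixed $C$ and $b$, Theorem 3.3 with $\rho=1$ gives radius $O(\varepsilon^{-1}\log(2/(\varepsilon\lambda_*)))$ against any number of attackers.

Bounded-degree planar networks may grow faster than this. They are still uniformly locally amenable, by repeated use of the separator theorem of Lipton and Tarjan (1979), so Theorem 3.7(a) covers them. An unbounded family of expanders falls under Theorem 3.7(b).

## 5. Conclusions

For single-hop systems with bounded degree, arrival rates bounded below and no-regret servers, the optimal worst-case containment radius at small slack is $\Theta(\varepsilon^{-1}\log(H+1))$. Uniform local amenability characterizes the classes of topologies on which the dependence on $H$ disappears.

These results concern stability and do not optimize a general reward. Unlike the model of Jiang et al. (2026), ours keeps jobs at routers until they are served, makes affinity local to each server, and uses placeholder jobs. Multi-hop traffic, and containment without a known slack, remain open.

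# Appendices

## A. Pseudocode of Proposed Algorithm

**Algorithm 1.** Learning with locally capped weights.

1. Each router sets $w_i\leftarrow1$.
2. For each frame:
   1. Routers and servers exchange tables for $r=2\rho-2$ rounds.
   2. Router $i$ sets $h_i\leftarrow\mathbf 1\{m_i>W\}$ and sends $w_i$ to its servers.
   3. Server $j$ runs its learner for $T$ slots with reward $\sum_iw_is_{ij}$.
   4. Router $i$ counts $A_i$ and $S_i$ and applies (2).

## B. Technical Lemmas

Throughout Appendix B and Sections C.1–C.2, sums over routers include only cooperative routers. Since $|y_i|\le\Delta$ and $\eta\Delta\le1/2$, equation (2) gives

$$|w_i(t+1)-w_i(t)|\le\eta\Delta\,w_i(t),\qquad w_i(t+1)\le w_i(t)(1+\eta y_i(t))+\eta\Delta.\tag{5}$$

The second inequality uses $w_i(1+\eta y_i)\ge1-\eta\Delta$.

### B.1. Properties of the cap

For a cooperative router $e$, let $C_e$ be the set of routers joined to $e$ by a path of at most $\rho-1$ steps through clean servers.

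**Lemma B.1.** *The following hold under every attack.*

*(i) If $k$ is cooperative, every path of at most $d(k,\mathcal X)$ steps from $k$ uses only cooperative routers and clean servers.*

*(ii) If $i$ is cooperative and $d(i,\mathcal X)\ge r$, then $m_i=\sum_{k:\,d(i,k)\le r}w_k$.*

*(iii) In every frame, $\sum_{k\in C_e}w_k\le2W$ for each cooperative $e$. In particular, $1\le w_e\le2W$.*

*Proof.* A cooperative router outside $\mathcal X$ has only clean servers, and hence only cooperative neighbors. Induction along the path gives (i).

The final table of $i$ depends only on messages along paths of at most $r$ steps. So (i) gives (ii).

For (iii), the sum is initially at most $n\le W$. Any two members of $C_e$ are joined by at most $r$ steps through clean servers, and table entries never decrease along such a path. Thus every $k\in C_e$ has $m_k\ge\sum_{k'\in C_e}w_{k'}$. If this sum exceeds $W$, all members have $h_k=1$, and none of their weights increases. Otherwise, the sum at most doubles, by (5). ∎

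### B.2. From weights to backlogs

Define

$$q_i(t)=\max_{0\le s\le t}\ \sum_{t'=s}^{t-1}\Big(2h_i(t')-\frac\beta2\Big).$$

**Lemma B.2.** *For every cooperative router $i$ and every interval $I$ of frames,*

$$\sum_{t\in I}\frac{A_i(t)-S_i(t)}T\le\frac{\ln(2W)}\eta+\sum_{t\in I}\Big(2h_i(t)-\frac\beta2\Big).\tag{6}$$

*Consequently, $x_i(\tau)\le T(L+q_i(t))$ for every slot $\tau$ in frame $t$.*

*Proof.* We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $\eta\Delta^2\le\beta/2$. Hence

$$\ln w_i(t+1)-\ln w_i(t)\ge\eta\,(y_i(t)-\beta/2).$$

Also $y_i\ge(A_i-S_i)/T+\beta-2h_i$. Summing over $I$ and using $1\le w_i\le2W$ gives (6).

By (1), $x_i(\tau)$ is the largest excess of arrivals over completions on a possibly empty interval of slots ending at $\tau-1$. Such an interval consists of at most two partial frames and a possibly empty run of full frames ending at frame $t-1$. Each partial frame contributes at most $T$, and (6) bounds the rest. ∎

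### B.3. A localized drift inequality

Let $\mathcal F_t$ be the history up to the start of frame $t$, including the flags $h_k(t)$.

Fix numbers $c_k\in[0,1]$ for the cooperative routers, and put $\Phi(t)=\sum_kc_kw_k(t)$. For $k\notin\mathcal X$, let $c_k^-$ be the minimum of $c$ over $k$ and its adjacent routers. For $k\in\mathcal X$, let $c_k^-=0$.

**Lemma B.3.** *Under Assumptions 3.1 and 3.2 and every attack,*

$$\frac{\mathbb E[\Phi(t+1)-\Phi(t)\mid\mathcal F_t]}\eta\le\sum_kw_k\Big[(\lambda_k+2\beta)c_k-(1+\varepsilon)\lambda_kc_k^--\lambda_kc_kh_k\Big]+n\Delta.$$

*Proof.* For a clean server $j$, let $c(j)=\min_{k\in\mathrm{In}(j)}c_k$. Then $c_k^-\le c(j)\le c_k$ for every $k\in\mathrm{In}(j)$. Discard the nonnegative service from all other servers, and apply the two assumptions:

$$
\begin{aligned}
\frac1T\sum_kc_kw_k\,\mathbb E[S_k\mid\mathcal F_t]
&\ge\sum_{j\text{ clean}}c(j)\sum_{k\in\mathrm{In}(j)}w_k\Big(s^*_{kj}-\frac\beta\Delta\Big)\\
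&\ge\sum_k(1+\varepsilon)\lambda_kc_k^-w_k-\beta\sum_kc_kw_k.
\end{aligned}
$$

The arrival term of $y_k$ has conditional mean $(1-h_k)(\lambda_k+\beta)\le\lambda_k+\beta-\lambda_kh_k$. The claim now follows from the second inequality in (5). ∎

### B.4. Random separators

**Lemma B.4.** *Let $\mathcal C$ be uniformly locally amenable with degree at most $\Delta$, and let $0<\delta\le1$. There is a $K$ such that each network in $\mathcal C$ has a random set $Y$ of routers with two properties. First, $\Pr\{k\in Y\}\le\delta$ for every $k$. Second, deleting $Y$ from the router graph leaves components of size at most $K$.*

*Proof.* Choose an integer $b\ge(\Delta^2+2)/\delta$. Take $K$ from Definition 3.6 with parameter $b^{-b-1}$.

By the minimax theorem, it suffices to find, for each probability vector $z$ on the routers, a set $Y$ with $z(Y)\le\delta$ and the second property. There are finitely many sets $Y$, so by continuity we may assume $z>0$. We delete routers in three steps.

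1. Delete each router that has a neighbor at least $b$ times heavier. Charge its mass to that neighbor. Since degrees in the router graph are at most $\Delta^2$, the deleted mass is at most $\Delta^2/b$.

2. Give router $k$ the level $\lfloor\log_bz_k\rfloor$. Adjacent survivors differ in level by at most one. Delete the lightest residue class of levels modulo $b$, which has mass at most $1/b$. Within each remaining component, masses now differ by a factor of at most $b^b$.

3. In each such component, choose a set $B$ as in Definition 3.6. Delete its neighbors, set $B$ aside, and repeat on the routers that remain. This deletes at most a fraction $b^{-b-1}$ of the component's routers, and hence at most a fraction $1/b$ of its mass.

The surviving components have size at most $K$. The deleted mass is at most $(\Delta^2+2)/b\le\delta$. ∎

## C. Proofs of the Main Results

### C.1. Proof of Theorem 3.3

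Bernoulli's inequality gives $\theta^\rho\ge3/4$. Since $\Xi_i\le\beta\rho/100\le1/800<\theta^{3\rho}$, we have $d(i,\mathcal X)>3\rho$.

**Choice of potential.** In Lemma B.3 take

$$c_k=\theta^{\,d(i,k)}\varphi_k,\qquad\varphi_k=\min\Big\{1,\frac{1+d(k,\mathcal X)}\rho\Big\}.$$

The first factor localizes the potential around $i$. The second lowers it gradually near the attack. We claim that

$$c_k^-\ge\theta c_k-\frac{\theta^{\,d(i,k)}}\rho\,\mathbf 1\{d(k,\mathcal X)<\rho\}.\tag{7}$$

For $k\in\mathcal X$, the right side is nonpositive. For $k\notin\mathcal X$, a step to a neighbor multiplies the first factor by at least $\theta$. The step lowers $\varphi$ by at most $1/\rho$, and does not lower it if $d(k,\mathcal X)\ge\rho$. This proves (7).

**Drift.** Since $(1+\varepsilon)\theta\ge1+\varepsilon/2$ and $\varepsilon\lambda_k/2\ge4\beta$,

$$\lambda_k+2\beta-(1+\varepsilon)\theta\lambda_k\le-2\beta.$$

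By Lemma B.1(i), each cooperative $k$ with $d(k,\mathcal X)<\rho$ lies in $C_e$ for some $e\in\mathcal X$. Using $(1+\varepsilon)\lambda_k\le2$ and Lemma B.1(iii), the last term of (7) contributes at most

$$\frac2\rho\sum_{e\in\mathcal X}\theta^{\,d(i,e)-\rho}\sum_{k\in C_e}w_k\le\frac{16\,W\,\Xi_i}{3\rho}\le\frac{\beta W}{16}.$$

Also $n\Delta=\beta W/16$. With $U=16\Phi/W$, Lemma B.3 and (5) therefore give

$$\mathbb E[U(t+1)-U(t)\mid\mathcal F_t]\le-2\beta\eta\,(U(t)-1),\qquad|U(t+1)-U(t)|\le\eta\Delta\,U(t).\tag{8}$$

**Higher moments.** Put $\gamma=p\beta\eta/2=\beta^2/(2\Delta^2)$ and $\xi=U(t+1)/U(t)-1$. Then $|p\xi|\le1$, so $(1+\xi)^p\le1+p\xi+p^2\xi^2$. Moreover, $p^2\xi^2\le p^2\eta^2\Delta^2=2\gamma$. Writing $U=U(t)$, we obtain from (8) that

$$\mathbb E[U(t+1)^p\mid\mathcal F_t]\le(1-2\gamma)U^p+4\gamma U^{p-1}\le(1-\gamma)U^p+\gamma4^p.$$

The last step follows by considering $U\ge4$ and $U<4$ separately. Thus $V=1+(U/8)^p$ satisfies

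$$\mathbb E[V(t+1)\mid\mathcal F_t]\le V(t)-\gamma\,(V(t)-1)+\gamma2^{-p}.\tag{9}$$

Since $U(0)\le1$, induction gives $\mathbb EV(t)\le1+2^{-p}$ for all $t$.

**Router $i$ rarely reaches the cap.** Suppose that $h_i(t)=1$. By Lemma B.1(ii), the routers within distance $r$ of $i$ have total weight above $W$. They all have $\varphi_k=1$, and so $c_k\ge\theta^{2\rho}>1/2$. Hence $U(t)>8$ and $V(t)>2$. Markov's inequality for $V-1$ gives

$$\Pr\{h_i(t)=1\}\le2^{-p}\le\beta/16.\tag{10}$$

We also have $V-1\ge h_iV/2$ and $V\ge1$. So (9) implies

$$\mathbb E[V(t+1)\mid\mathcal F_t]\le V(t)\exp\Big(-\frac\gamma2h_i(t)+\frac{\gamma\beta}{16}\Big).$$

Iterate this from frame $s$ to frame $t$, and use $V(t)\ge1$ and $\mathbb EV(s)\le2$. This yields

$$\mathbb E\exp\Big(\frac\gamma4\sum_{t'=s}^{t-1}\Big(2h_i(t')-\frac\beta2\Big)\Big)\le2e^{-\gamma\beta(t-s)/16}.$$

Summing over $s$ gives

$$\mathbb E\,e^{\gamma q_i(t)/4}\le\frac2{1-e^{-\gamma\beta/16}}\le\frac{64}{\gamma\beta}=\frac{128\Delta^2}{\beta^3}.$$

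Lemma B.2 and Markov's inequality prove (3).

Finally, $\Xi_i\le H\Delta^2e^{-\varepsilon d(i,\mathcal X)/4}$. For $\rho=\lfloor1/\varepsilon\rfloor$ we have $\beta\rho/100\ge\lambda_*/1600$. This proves (4). ∎

### C.2. Proof of Theorem 3.4

Take $c\equiv1$ in Lemma B.3. For $k\notin\mathcal X$, the first two terms in the bracket have a nonpositive sum. For $k\in\mathcal X$, we have $(\lambda_k+2\beta)w_k\le5W/2$. Since $\rho=1$, the event $h_k=1$ means that $w_k>W$. Therefore

$$\frac{\mathbb E[\Phi(t+1)-\Phi(t)]}{\eta W}\le\frac52|\mathcal X|+\frac\beta{16}-\lambda_*\,\mathbb E\sum_kh_k(t).$$

All weights start at their minimum, so $\Phi(M)\ge\Phi(0)$. Summing over $t<M$ gives

$$\frac1M\sum_{t<M}\mathbb E\sum_kh_k(t)\le\frac1{\lambda_*}\Big(\frac52|\mathcal X|+\frac\beta{16}\Big).$$

The recursion $q_k(t+1)=(q_k(t)+2h_k(t)-\beta/2)^+$ implies

$$\frac\beta2\,\mathbf 1\{q_k(t+1)>0\}\le q_k(t)-q_k(t+1)+2h_k(t).$$

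Since $q_k(0)=0$, at most $(4/\beta)\sum_{t<M}h_k(t)$ frames $t<M$ have $q_k(t)>0$. By Lemma B.2, $x_k$ can exceed $TL$ only in those frames. The required average is thus at most

$$\frac1{\lambda_*}\Big(\frac{10|\mathcal X|}\beta+\frac14\Big)\le\frac{11H\Delta^2}{\beta\lambda_*}=\frac{88H\Delta^2}{\varepsilon\lambda_*^2}.\qquad∎$$

### C.3. Proof of Theorem 3.5

Let $g=\max\{2,\lfloor\log_2H\rfloor\}$ and $\ell=\lfloor1/(3\varepsilon)\rfloor\ge4$.

There is a connected cubic multigraph with girth at least $g$ and $\nu\le2H$ vertices. For $g=2$, take two vertices joined by three edges. For $g\ge3$, Erdős and Sachs (1963) provide a cubic graph of girth at least $g$ on at most $2^{g+1}$ vertices, and we take one of its components.

Subdivide every edge into a path of $\ell$ edges. In the resulting simple graph, let the vertices be servers and the edges be routers. Set $\mu_{ij}=1/2$ and $\lambda_i=1/(2(1+\varepsilon))\ge1/3$. There are $N_r=3\nu\ell/2$ routers, and the number of servers is

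$$N_s=N_r-\frac\nu2=N_r\Big(1-\frac1{3\ell}\Big)\le N_r(1-\varepsilon)<\frac{N_r}{1+\varepsilon}.$$

Run the protocol with every node behaving cooperatively. The total arrival rate exceeds the total capacity $N_s/2$, so some router $i$ is unstable.

Take a breadth-first spanning tree rooted at an endpoint $o$ of $i$. This tree contains $i$ and omits $\nu/2+1$ edges. Declare all but one of the omitted edges Byzantine. These $\nu/2\le H$ routers behave exactly as before, so $i$ remains unstable.

The cooperative edges form a connected graph with one cycle. Orient the cycle, orient all other edges away from it, and assign each edge to its head. Every cooperative router now has its own server, which provides rate $1/2=(1+\varepsilon)\lambda_i$.

Each omitted edge closes a cycle of length at least $g\ell$ with the tree, and the depths of its endpoints differ by at most one. Both depths are therefore at least $g\ell/2-1$. A router at distance $s$ from $i$ has both endpoints at depth at most $s+1$. Hence

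$$d(i,\mathcal X)\ge\frac{g\ell}2-2\ge\frac{g\ell}4\ge\frac{\log_2(H+1)}{32\,\varepsilon},$$

where we used $g\ell\ge8$, $g\ge\frac12\log_2(H+1)$ and $\ell\ge1/(4\varepsilon)$. ∎

### C.4. Proof of Theorem 3.7

**Part (a).** Take $K$ from Lemma B.4 with $\delta=\beta/8$. Group frames into epochs of $M=\lceil8L/\beta\rceil$ frames. At the start of each epoch, draw a fresh public copy of $Y$. Cooperative servers give weight zero to the routers in $Y$. The other routers reset their weights to $1$ and run Algorithm 1 with $\rho=1$.

Let $i$ be cooperative with $d(i,\mathcal X)\ge K$. Condition on the history before an epoch and on $Y$, and suppose that $i\notin Y$. By Lemma B.1(i), the component of $i$ consists of cooperative routers outside $\mathcal X$. Its servers are clean and use positive weights only for routers of this component. The component therefore runs as a separate network that satisfies both assumptions and has no exposed routers.

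By (6) and (10), the expected net input to $i$ over the epoch is at most

$$T\Big(L-\frac{3\beta M}8\Big)\le-\frac{\beta MT}4.$$

If $i\in Y$, the net input is at most $MT$. Averaging over $Y$, the net input $Z$ of each epoch satisfies

$$\mathbb E[Z\mid\text{past}]\le MT\Big(\frac\beta8-\Big(1-\frac\beta8\Big)\frac\beta4\Big)\le-\frac{\beta MT}{16}.$$

Since $|Z|\le\Delta MT$, there are constants $\alpha>0$ and $\omega<1$ with $\mathbb E[e^{\alpha Z}\mid\text{past}]\le\omega$. At an epoch boundary, the backlog is the largest suffix sum of slot increments. It therefore exceeds the largest suffix sum of epoch increments by at most $MT$, and it grows by at most $MT$ within an epoch. Summing the geometric series gives $\mathbb Ee^{\alpha x_i(\tau)}\le e^{2\alpha MT}/(1-\omega)$. So $R=K$ suffices.

**Part (b).** Let $\delta\in(0,1]$ be a value for which Definition 3.6 fails. Put

$$\sigma=\frac\delta\Delta,\qquad\varepsilon=\frac\sigma2,\qquad\lambda_*=\frac\sigma{16\Delta}.$$

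Given an integer $R\ge1$, let $K=\Delta^{2R+2}$. Choose a network and a nonempty set $Q$ such that every nonempty $B\subseteq Q$ with $|B|\le K$ has more than $\delta|B|$ neighbors in $Q\setminus B$.

Give every router the rate $\lambda_*$. Define

$$\kappa_j=\sum_{k\in Q\cap\mathrm{In}(j)}\frac1{|\mathrm{Out}(k)|},\qquad
\mu_{kj}=\begin{cases}(1-\sigma/8)\,\lambda_*\kappa_j,&k\in Q,\\1,&k\notin Q.\end{cases}$$

These are valid probabilities because $\kappa_j\le\Delta$. Since $\sum_j\kappa_j=|Q|$, the total service rate available to $Q$ is below its arrival rate $\lambda_*|Q|$. So under any protocol, some $i\in Q$ is unstable when all nodes behave cooperatively.

Declare every router at distance greater than $R$ from $i$ Byzantine, without changing its behavior. Then $d(i,\mathcal X)\ge R$, and at most $K$ routers are cooperative. It remains to verify Assumption 3.1.

Each server reserves a fraction $\sigma/8$ of its time for routers outside $Q$. This gives each such router a rate of at least $\sigma/(8\Delta)=2\lambda_*$. Server $j$ retains capacity $(1-\sigma/8)^2\lambda_*\kappa_j$ for $Q$.

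For any set $B\subseteq Q$ of cooperative routers,

$$\sum_{j\in\mathrm{Out}(B)}\kappa_j\ge|B|+\frac{\delta|B|}\Delta=(1+\sigma)|B|.$$

Moreover, $(1-\sigma/8)^2(1+\sigma)\ge1+\varepsilon$. By the max-flow min-cut theorem, all cooperative routers in $Q$ can receive rate $(1+\varepsilon)\lambda_*$ simultaneously. So Assumption 3.1 holds, and Assumption 3.2 holds with $T=1$. ∎

### C.5. Proof of Proposition 4.1

Let $v_i=2^{-i-1}$ for $0\le i\le N$. Define

$$z_{N+1}=0,\qquad z_i=v_i+\frac14+\frac{z_{i+1}}2\quad(1\le i\le N).$$

Backward induction gives $0\le z_i\le1$. Router $0$ generates Bernoulli traffic of rate $\lambda_0=(1+z_1)/2\le1$.

Let $\bar s$ be the vector of mean service rates when server $i$ spends a fraction $z_i$ of its time on router $i-1$ and the rest on router $i$. The recursion says exactly that $\lambda-\bar s=v$. Since $v_{i-1}/2=v_i$, each server is indifferent between its two routers under the weights $v$. Hence $\bar s$ maximizes $v\cdot s$ over all mean service vectors $s$.

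The mean service vector $s(x)$ of MaxWeight maximizes $x\cdot s$. Therefore, for every $\tau\ge0$,

$$(x-\tau v)\cdot(\lambda-s(x)-v)=x\cdot(\bar s-s(x))-\tau\,v\cdot(\bar s-s(x))\le0.$$

Taking the positive part in (1) cannot increase the distance to the nonnegative vector $(\tau+1)v$. The increments are bounded, so for a constant $C_N$,

$$\mathbb E\|x(\tau+1)-(\tau+1)v\|_2^2\le\mathbb E\|x(\tau)-\tau v\|_2^2+C_N.$$

Thus $x(\tau)/\tau\to v$ in $L^2$. Every coordinate of $v$ is positive, so every router is unstable. ∎
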